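# Privacy testing of extendible states when Bob can reply

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-extendible state passes a privacy test for a $d$-valued key with probability at most $\frac1d+\frac1k-\frac1{dk}$. This fact has been used to limit one-way key distillation only, because a message from Bob to Alice can destroy extendibility. We study the passing probability when such messages are allowed, for finite-dimensional systems and finitely many rounds. If Bob's messages take $m\le k$ values in total, the maximum is exactly $\frac1d+\frac mk-\frac m{dk}$. If they are unrestricted and Alice's input has dimension $|A|\ge d$, the maximum is $\min\{1,\frac1d+\frac{\ln|A|}{k}\}$ up to a factor polylogarithmic in $d$. For $|A|=d^m$ with $m\le k$ fixed, it tends to $m/k$ as $d\to\infty$. As a consequence, the semidefinite upper bounds of Singh, Horodecki, Philip, and Wilde on one-way key also bound two-way key, once their fidelity parameter is divided by a factor of order $\log^3|A|$ at fixed error. This holds for states and for parallel uses of a channel. In particular, no choice of $k$ lets those bounds prove an exponential strong converse below the two-way distillable key.

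## 1 Introduction

A secret key is monogamous: if Alice shares it with one party, she cannot share it with another. Private states [HHHO09] express this property in terms of entanglement, and privacy tests [HHHLO08] turn it into a tool for proving converse bounds. Separable states pass a privacy test for a $d$-valued key with probability at most $1/d$, which limits key distillation by local operations and classical communication (LOCC) [WTB17].

Singh, Horodecki, Philip, and Wilde [SHPW25] replaced the separable states by the larger set of $k$-extendible states, and found that the maximum passing probability becomes $\frac1d+\frac1k-\frac1{dk}$. Using the resource theory of unextendibility [KDWW21], they obtained semidefinite bounds on the key that can be distilled when only Alice speaks.

The restriction to one speaker appears essential. Alice can broadcast her message to $k$ Bobs, but $k$ Bobs will generally send her different replies, and she can act on only one of them. Indeed, breaking a symmetric extension is one purpose of two-way postprocessing in quantum key distribution [MRDL09]. This leads to the question of the present paper:

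> *How likely can a $k$-extendible state be made to pass a privacy test if Bob is allowed to reply?*

We find that replies multiply the term $1/k$ by a factor that is limited in two ways. It is at most the number of Bob's possible replies. However much he says, it is also at most the number of qubits that Alice starts with, up to a factor polylogarithmic in $d$.

### 1.1 Privacy tests after two-way communication

Put $\delta=\ln|A|/k$, where $A$ is Alice's input system. We know of two earlier estimates that apply to the question.

The first is the trace-norm de Finetti theorem [CKMR07], which gives $1/d+O(|B|^2/k)$. It needs $k$ to be exponential in the number of Bob's qubits.

The second uses squashed entanglement [CW04], which is at most $\delta$ for a $k$-extendible state [KW04] and cannot grow under LOCC. Li and Winter [LW18] showed that a state with squashed entanglement $\delta$ is within trace distance $O(j\sqrt\delta)$ of a $j$-extendible state. Combining this with [SHPW25] and optimizing over $j$ gives
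$$
\frac1d+O(\delta^{1/4}).\tag{1}
$$
To bring (1) down to order $1/d$, one needs $k$ of order $d^4\ln|A|$. We show that $k$ of order $d\ln|A|$ suffices, at the cost of a factor $O(\log^2d)$ in the probability.

Two other lines of work are closely related. The bounds on the squashed entanglement of private states in [Chr06, Wil16] concern fidelity equal or close to one, whereas we need probabilities as small as $1/d$. De Finetti theorems with logarithmic dimension dependence [BCY11] were recently extended to all LOCC measurements [JWX26, BR26], and even to measurements with positive partial transpose [JWX26]. They do not cover privacy tests, since an exact private state can be almost indistinguishable from a separable state by such measurements [HHHO09].

### 1.2 Key distillation from states and channels

Our estimate shows that the bounds of [SHPW25] depend only weakly on the direction of communication. Their bound on one-way key at fidelity $f/L$ is a bound on two-way key at fidelity $f$, where $L$ is polylogarithmic in $|A|/f$ and does not depend on $k$.

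The same semidefinite programs therefore apply to interactive protocols. This also limits what they can prove about one-way protocols. For $n$ copies of a state, they cannot certify a fidelity $o(n^{-3})$ at any rate below the two-way distillable key.

### 1.3 Summary of results

Our main technical result, Proposition 1, bounds squashed entanglement from below in terms of the passing probability, even when this probability is very small. We prove the following:

- **(Theorem 1)** The exact maximum passing probability when Bob's messages take $m$ values in total.
- **(Theorem 2)** Upper and lower bounds for unrestricted LOCC. For $|A|\ge d$ they agree up to a factor $O(\log^3d)$. For $|A|=d^m$ with $m\le k$, they give the asymptotic value $m/k$ when $\log k=o(\log d)$.
- **(Theorems 3 and 4)** Semidefinite upper bounds on the one-shot, two-way distillable key of a state and of a single use of a channel.
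- **(Corollary 1)** A barrier to strong converses derived from the bounds of [SHPW25].

Section 2 fixes notation. Sections 3 and 4 treat limited and unlimited feedback. Sections 5 and 6 give the applications, and Section 7 contains two examples.

## 2 Background

### 2.1 States and protocols

All systems are finite-dimensional. We write $\log$ for the base-two logarithm and measure von Neumann entropies in nats. The fidelity of positive semidefinite operators is $F(C,Q)=\|\sqrt C\sqrt Q\|_1^2$. The projector onto $|\Phi^d\rangle=d^{-1/2}\sum_x|xx\rangle$ is $\Phi^d$, and we take $d\ge2$ throughout.

An LOCC protocol has finitely many rounds. In each round, one party applies an instrument with finitely many outcomes and announces the outcome. The protocol ends with local channels. All operations may depend on earlier messages.

A protocol has *feedback size* $m$ if Bob's successive messages take at most $m_1,\dots,m_r$ values, with $m_1\cdots m_r\le m$. Alice's messages are unrestricted. Feedback size one is one-way LOCC.

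### 2.2 Private states and privacy tests

Let $A',B'$ be key systems of dimension $d$, and let $A'',B''$ be shield systems of any dimension. Given unitaries $V^x$ on $A''B''$, set
$$
V=\sum_x|x\rangle\langle x|_{A'}\otimes I_{B'}\otimes V^x,\qquad \Pi=V(\Phi^d_{A'B'}\otimes I_{A''B''})V^\dagger .
$$
The projector $\Pi$ is a *privacy test* of dimension $d$, and the states $\gamma=V(\Phi^d\otimes\xi_{A''B''})V^\dagger$ are private states. If $F(\omega,\gamma)\ge1-\varepsilon$, then $\operatorname{Tr}[\Pi\omega]\ge1-\varepsilon$. If $\omega$ is separable, then $\operatorname{Tr}[\Pi\omega]\le1/d$ [WTB17, Lemmas 9 and 10].

The one-shot, two-way distillable key $K^{\varepsilon,\leftrightarrow}(\rho)$ is the largest $\log d$ for which some LOCC protocol $\Lambda$ and some private state $\gamma$ of dimension $d$ satisfy $F(\Lambda(\rho),\gamma)\ge1-\varepsilon$. It is zero if there is no such $d$. Restricting to one-way protocols defines $K^{\varepsilon,\to}(\rho)$.

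### 2.3 $k$-Extendibility

For $k\ge2$, a state $\sigma_{AB}$ is $k$-extendible if it is the marginal of a state on $AB_1\cdots B_k$ that is invariant under permutations of the $B_i$. Define
$$
D_H^\varepsilon(\rho\|\sigma)=-\log\min\{\operatorname{Tr}[T\sigma]:0\le T\le I,\ \operatorname{Tr}[T\rho]\ge1-\varepsilon\}.
$$
Let $E_k^\varepsilon(\rho)$ be the minimum of $D_H^\varepsilon(\rho\|\sigma)$ over $k$-extendible $\sigma$. It can be computed by a semidefinite program. The bound of [SHPW25, Theorem 2] reads
$$
K^{\varepsilon,\to}(\rho)\le U_k^\varepsilon(\rho):=\log\frac{1-1/k}{2^{-E_k^\varepsilon(\rho)}-1/k},\tag{2}
$$
where $U_k^\varepsilon=+\infty$ if the denominator is not positive. Note that $U_k^\varepsilon$ is nondecreasing in $\varepsilon$, that $U_k^\varepsilon\ge E_k^\varepsilon\ge0$, and that
$$
2^{-E_k^\varepsilon}\le\frac1d+\frac1k-\frac1{dk}\quad\Longrightarrow\quad\log d\le U_k^\varepsilon .\tag{3}
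$$

### 2.4 Squashed entanglement and the matrix logarithm

The squashed entanglement is $E_{\rm sq}(\sigma)=\frac12\inf I(A;B|E)$, with the infimum over extensions $\sigma_{ABE}$. It does not increase under LOCC [CW04]. In a $k$-extension, the chain rule gives $\sum_jI(A;B_j|B_1\cdots B_{j-1})\le2\ln|A|$. Every $k$-extendible state therefore satisfies
$$
E_{\rm sq}(\sigma)\le\frac{\ln|A|}{k}.\tag{4}
$$

For $S>0$, let $\mathcal T_S(Q)=\frac{d}{du}\ln(S+uQ)\big|_{u=0}$. We use the representations [SBT17, Lemma 3.4]
$$
\mathcal T_S(Q)=\int_0^\infty(S+t)^{-1}Q(S+t)^{-1}\,dt=\int_{\mathbb R}\frac{\pi\,S^{-\frac12+it}QS^{-\frac12-it}}{2\cosh^2(\pi t)}\,dt.\tag{5}
$$
The map $\mathcal T_S$ is linear, positive, and self-adjoint for the trace inner product. It satisfies $\mathcal T_S(S)=I$ and $\mathcal T_{cS}=c^{-1}\mathcal T_S$ for $c>0$.

## 3 Privacy test with limited feedback

We start from the operator form of [SHPW25, Theorem 1]. We include a short proof that does not use pure extensions.

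**Lemma 1.** *Let $\Pi_i$ be a privacy test of dimension $d$ acting on $A'A''B_i'B_i''$, for $i=1,\dots,k$. Then $\sum_i\Pi_i\le\frac{d+k-1}{d}\,I$.*

**Proof.** For positive weights $w_x$, the Cauchy–Schwarz inequality gives
$$
\Phi^d\le\frac{\sum_yw_y}{d}\sum_x\frac{|xx\rangle\langle xx|}{w_x}.
$$
The right side commutes with $V$, so it also bounds $\Pi_i$.

Let $N_x=\sum_j|x\rangle\langle x|_{B_j'}$ count the Bobs who hold $x$. For the $i$th test, choose $w_x=I+N_x-|x\rangle\langle x|_{B_i'}$. This is allowed because these operators are simultaneously diagonal and act only on the other Bobs. They sum to $(d+k-1)I$, and $w_x=N_x$ whenever Bob $i$ holds $x$. Hence
$$
\sum_i\Pi_i\le\frac{d+k-1}{d}\sum_x|x\rangle\langle x|_{A'}\otimes N_x^{-1}\sum_i|x\rangle\langle x|_{B_i'}\le\frac{d+k-1}{d}\,I,
$$
with the inverse taken on the support. ∎

**Theorem 1.** *Let $1\le m\le k$. The maximum of $\operatorname{Tr}[\Pi\Lambda(\sigma)]$ over $k$-extendible states $\sigma$ of any dimension, protocols $\Lambda$ of feedback size $m$, and privacy tests $\Pi$ of dimension $d$ is*
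$$
\frac1d+\frac mk-\frac m{dk}.\tag{6}
$$
*It is attained with $|A|=d^m$ and a single message. Expression (6) remains an upper bound for $m>k$.*

**Proof.** We show that for every number $k\ge0$ of Bobs and every positive semidefinite $\omega_{AB_1\cdots B_k}$, symmetric or not,
$$
\sum_{i=1}^k\operatorname{Tr}[\Pi\Lambda(\omega_{AB_i})]\le\Big(m\Big(1-\frac1d\Big)+\frac kd\Big)\operatorname{Tr}\omega .\tag{7}
$$
We use induction on the number of rounds. If there are none, let Alice and all the Bobs apply their local channels, and use Lemma 1.

If Alice speaks first, apply her instrument to $\omega$ and use the induction hypothesis for each outcome. The traces of the resulting operators sum to $\operatorname{Tr}\omega$.

If Bob speaks first, with $m_1$ possible messages, let all $k$ Bobs apply the instrument. After summing over their outcomes, the other Bobs' instruments do not affect the $i$th term of (7). Fix a string of outcomes, and let $k_y$ be the number of Bobs who obtained $y$. These Bobs all continue with the same protocol, whose feedback size is $m_2\cdots m_r$. Apply the induction hypothesis to Alice and this group. Summing over $y$ gives the coefficient
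$$
m_1m_2\cdots m_r\Big(1-\frac1d\Big)+\frac{\sum_yk_y}{d}\le m\Big(1-\frac1d\Big)+\frac kd .
$$
Summing over strings proves (7). Applying (7) to a $k$-extension and dividing by $k$ gives the upper bound.

To attain it, give Alice qudits $A_1,\dots,A_m$ and divide the Bobs into $m$ nonempty groups of sizes $k_y$. Each Bob holds a qudit and a classical label naming his group. For $i$ in group $y$, let $|\psi_i\rangle$ be $|\Phi^d\rangle_{A_yB_i}$ with all other qudits of the group in the state $|0\rangle$. For distinct $i,j$ in the group, $\Phi^d_{A_yB_i}|\psi_j\rangle=|\psi_i\rangle/d$. Thus $\sum_i|\psi_i\rangle$ is an eigenvector of $\sum_i\Phi^d_{A_yB_i}$ with eigenvalue $1+(k_y-1)/d$, the familiar optimum for one group [JV13].

Take the tensor product of these normalized vectors and permute the Bobs at random. The marginal is $k$-extendible. Bob announces his label $y$, and Alice keeps $A_y$. They pass the test $\Phi^d$ with probability $\frac1k\sum_y\big(1+\frac{k_y-1}{d}\big)$, which equals (6). ∎

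Thus each bit sent by Bob can halve the effective value of $k$, and no more. The optimal strategy above gives Alice a separate qudit for each possible reply. We next show that a large memory of this kind is necessary.

## 4 Privacy test with unlimited feedback

By (4), it suffices to show that passing a privacy test requires squashed entanglement. The first step bounds a conditional mutual information. Its classical meaning is simple: an observer who knows $Y$ can add a little weight to the guess $X=Y$, and cannot gain more than $I(X;Y|E)$ by doing so.

For a state $\omega_{XYE}=\sum_{x,y=0}^{d-1}|xy\rangle\langle xy|\otimes\omega_{xy}$ and a state $\tau_E$, define operators on $XE$ by
$$
R=\omega_{XE},\qquad C=\sum_x|x\rangle\langle x|\otimes\omega_{xx},\qquad Q=\frac{I_X}{d}\otimes\tau_E .\tag{8}
$$

**Lemma 2.** *If all $\omega_{xy}$ are positive definite, then for every $s>0$,*
$$
I(X;Y|E)_\omega+\frac sd\ge\operatorname{Tr}\big[C\big(\ln(R+sQ)-\ln R\big)\big].
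$$

**Proof.** Let $\omega_x=\sum_y\omega_{xy}$ and $\eta=s/d$, and define
$$
\nu_{XYE}=\sum_{x,y}|xy\rangle\langle xy|\otimes(\omega_x+\delta_{xy}\,\eta\tau).
$$
Its marginal is $\nu_{YE}=I_Y\otimes(\omega_E+\eta\tau)$. Monotonicity of relative entropy, $D(\omega_{XYE}\|\nu_{XYE})\ge D(\omega_{YE}\|\nu_{YE})$, gives
$$
H(X|YE)\le-\sum_{x,y}\operatorname{Tr}[\omega_{xy}\ln(\omega_x+\delta_{xy}\eta\tau)]+\operatorname{Tr}[\omega_E\ln(\omega_E+\eta\tau)].
$$
Subtract this from $H(X|E)=-\sum_{x,y}\operatorname{Tr}[\omega_{xy}\ln\omega_x]+\operatorname{Tr}[\omega_E\ln\omega_E]$. The terms with $x\ne y$ cancel, leaving
$$
I(X;Y|E)\ge\sum_x\operatorname{Tr}\big[\omega_{xx}\big(\ln(\omega_x+\eta\tau)-\ln\omega_x\big)\big]+D(\omega_E\|\omega_E+\eta\tau).
$$
By Klein's inequality, the last term is at least $\operatorname{Tr}\omega_E-\operatorname{Tr}[\omega_E+\eta\tau]=-\eta$. ∎

The second step compares the right side of Lemma 2 with a fidelity. For $0<p\le1$, define
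$$
\kappa(p)=2\Big(3+\log\frac1p\Big)^2 .
$$

**Lemma 3.** *Let $C,Q,R$ be positive definite, with $\operatorname{Tr}C\le1$ and $\operatorname{Tr}Q=\operatorname{Tr}R=1$. Put $f=F(C,Q)$ and $J(u)=\operatorname{Tr}[C\,\mathcal T_{R+uQ}(Q)]$. Then*
$$
J(u)\ge\frac{f}{(1+u)\,\kappa(f)}\qquad\text{for }u\ge0,\tag{9}
$$
$$
J(u)\ge\frac1u\Big(\sqrt f-\frac1{\sqrt u}\Big)^2\qquad\text{for }u\ge1/f.\tag{10}
$$

**Proof.** See Appendix A. ∎

For commuting operators, (9) holds without $\kappa$ by Cauchy–Schwarz. What matters in general is that the loss depends only on $f$, and not on the dimension or the spectra.

**Proposition 1.** *Suppose that a state $\omega$ passes a privacy test of dimension $d$ with probability $p>0$. Then for every $s>0$,*
$$
E_{\rm sq}(\omega)+\frac sd\ \ge\ g_s(p):=\max\Big\{\frac{p\ln(1+s)}{\kappa(p)},\ p\big(\ln(ps)-3\big)\Big\}.
$$

**Proof.** The function $g_s$ is continuous and nondecreasing on $(0,1]$. Indeed, its first entry is positive and increasing, and its second entry is increasing wherever it is positive.

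We first show that, in the notation of (8) and with $f=F(C,Q)>0$,
$$
I(X;Y|E)+\frac sd\ge g_s(f).\tag{11}
$$
By continuity, we may assume that $\tau$ and all $\omega_{xy}$ are positive definite. The right side of Lemma 2 equals $\int_0^sJ(u)\,du$, and $J\ge0$. Integrating (9) gives the first entry of $g_s(f)$. If $fs<1$, the second entry is negative. Otherwise, (10) and the substitution $v=fu$ give
$$
\int_0^sJ(u)\,du\ge f\int_1^{fs}(1-v^{-1/2})^2\frac{dv}v=f\Big(\ln(fs)-3+\frac4{\sqrt{fs}}-\frac1{fs}\Big)\ge f\big(\ln(fs)-3\big).
$$
This proves (11).

Now write $\mathsf A=A'A''$ and $\mathsf B=B'B''$. Take any extension $\omega_{\mathsf{AB}E}$ and a purification $|\psi\rangle_{\mathsf{AB}EE'}$. Let $X$ and $Y$ be the outcomes of measuring the key systems. There is a unit vector $|\chi\rangle$ on $A''B''EE'$ such that
$$
\Pi|\psi\rangle=\sqrt p\;V\big(|\Phi^d\rangle\otimes|\chi\rangle\big).
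$$
Choose $\tau=\chi_E$, and put $|\psi_{xx}\rangle=\langle xx|_{A'B'}|\psi\rangle$. The vectors $V^x|\chi\rangle$ and $|\psi_{xx}\rangle$ have marginals $\tau$ and $\omega_{xx}$ on $E$. By Uhlmann's theorem,
$$
\sqrt p=\frac1{\sqrt d}\sum_x\langle\chi|V^{x\dagger}|\psi_{xx}\rangle\le\frac1{\sqrt d}\sum_x\|\sqrt{\omega_{xx}}\sqrt\tau\|_1=\sqrt{F(C,Q)}.
$$
Hence (11) gives $I(X;Y|E)\ge g_s(p)-s/d$. The same argument gives the same bound on $I(X;Y|E')$.

The last step is a variant of the arguments in [Chr06, Wil16]. Coherently copy $A'$ into a register $X$. The chain rule and duality for pure states give
$$
\begin{aligned}
I(\mathsf A;\mathsf B|E)_\omega&=I(X;\mathsf B|E)+I(\mathsf A;\mathsf B|EX)\\
&=I(X;\mathsf B|E)+I(\mathsf A;\mathsf B|E')\\
&\ge I(X;Y|E)+I(X;Y|E').
\end{aligned}
$$
The inequality follows by discarding the shields and measuring the keys. Divide by two and take the infimum over extensions. ∎

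Let $P(d,k,a)$ be the supremum of $\operatorname{Tr}[\Pi\Lambda(\sigma)]$ over $k$-extendible states $\sigma_{AB}$ with $|A|\le a$, all LOCC protocols $\Lambda$, and all privacy tests $\Pi$ of dimension $d$. No bound is placed on Bob's dimension, the shields, the local workspaces, or the communication.

**Theorem 2.** *Every value $p=\operatorname{Tr}[\Pi\Lambda(\sigma)]>0$ in this supremum satisfies*
$$
\frac p{\kappa(p)}\le\frac2d+\frac{\ln a}k\qquad\text{and}\qquad p\big(\ln(p^2d)-4\big)\le\frac{\ln a}k.\tag{12}
$$
*In particular,*
$$
P(d,k,a)\le2(3+\log d)^2\Big(\frac2d+\frac{\ln a}{k}\Big).\tag{13}
$$
*For $a\ge d$,*
$$
P(d,k,a)\ge\frac1d+\Big(1-\frac1d\Big)\min\Big\{1,\frac{\lfloor\log_da\rfloor}k\Big\},\tag{14}
$$
*and $P(d,k,a)$ exceeds this lower bound by at most a factor $O(\log^3d)$. For integers $1\le m\le k$ and $d>e^4k^2$,*
$$
\frac mk\le P(d,k,d^m)\le\frac mk\cdot\frac{\ln d}{\ln d-2\ln k-4}.\tag{15}
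$$

**Proof.** By (4) and LOCC monotonicity, $E_{\rm sq}(\Lambda(\sigma))\le\ln a/k$. Proposition 1 with $s=2$ and with $s=pd$ gives the two inequalities in (12). If $p\ge1/d$, then $\kappa(p)\le\kappa(1/d)$ and the bound in (13) follows. If $p<1/d$, that bound is immediate.

Inequality (14) is Theorem 1 with $m=\min\{k,\lfloor\log_da\rfloor\}$. If $m=k$, then $P=1$. Otherwise $\ln a\le2m\ln d$, so the right side of (13) is at most $4\kappa(1/d)\ln d$ times the right side of (14).

The lower bound in (15) follows from (14). For the upper bound we may assume $p\ge1/k$. Then $\ln(p^2d)-4\ge\ln d-2\ln k-4>0$, and the second inequality in (12) applies. ∎

**Remark 1.** Symmetry of the extension is not needed. Suppose that Alice shares an arbitrary state with $k$ parties, and that she would run a different protocol with each of them, followed by a different privacy test of dimension $d$. The average of the $k$ passing probabilities is at most $P(d,k,|A|)$. To see this, give each party a label and permute the parties at random. The chosen party announces the label and keeps it in the shield, where it controls the twisting.

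**Remark 2.** Bound (13) is intended for large keys. It is trivial for $d\le512$, and it does not tend to $1/d$ as $k\to\infty$. For fixed $d$ and $a$ and very large $k$, estimate (1) is better.

## 5 Limits on two-way secret-key distillation from states

### 5.1 Upper bounds on the one-shot, two-way distillable key

We now apply Theorem 2 to the quantities in (2).

**Theorem 3.** *Let $\rho_{AB}$ be a state with $|A|\ge2$, and let $\varepsilon\in[0,1)$. Define $L$ and $\varepsilon'$ by*
$$
L=2\Big(3+\log\frac{|A|}{1-\varepsilon}\Big)^2\max\{4,\ln|A|\},\qquad1-\varepsilon'=\frac{1-\varepsilon}L.\tag{16}
$$
*Then for every $k\ge2$,*
$$
K^{\varepsilon,\leftrightarrow}(\rho)\le U_k^{\varepsilon'}(\rho).\tag{17}
$$
*Without changing the error parameter, one has*
$$
\min\Big\{K^{\varepsilon,\leftrightarrow}(\rho),\ \log\frac k{\ln|A|}\Big\}\le E_k^\varepsilon(\rho)+2\log\big(E_k^\varepsilon(\rho)+3\big)+3.\tag{18}
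$$
*For key distilled by protocols of feedback size $m$, (17) also holds with $L$ replaced by $m$.*

**Proof.** Let $\Lambda$ distill a private state of dimension $d$ with fidelity at least $1-\varepsilon$. Let $\Pi$ be its privacy test and put $T=\Lambda^\dagger(\Pi)$. Then $0\le T\le I$ and $\operatorname{Tr}[T\rho]\ge1-\varepsilon$.

Dephasing $A$ in any basis turns $\rho$ into a separable state $\bar\rho$, and the pinching inequality gives $\rho\le|A|\bar\rho$. Hence
$$
1-\varepsilon\le\operatorname{Tr}[T\rho]\le\frac{|A|}d.\tag{19}
$$
It follows that $L\ge\kappa(1/d)\max\{4,\ln|A|\}$. The test $T/L$ accepts $\rho$ with probability at least $1-\varepsilon'$. By (13), every $k$-extendible $\sigma$ satisfies
$$
\frac{\operatorname{Tr}[T\sigma]}L\le\frac1{2d}+\frac1k\le\frac1d+\frac1k-\frac1{dk}.
$$
Now (3) proves (17). For feedback size $m$, use the test $T/m$ and Theorem 1 instead.

For (18), write $\beta=2^{-E_k^\varepsilon(\rho)}$, and let $\sigma$ attain $E_k^\varepsilon(\rho)$. Then $\operatorname{Tr}[T\sigma]\ge\beta$. Since $p/\kappa(p)$ is increasing, (12) gives
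$$
\frac\beta{\kappa(\beta)}\le3\max\Big\{\frac1d,\frac{\ln|A|}k\Big\}.
$$
Thus $\min\{d,k/\ln|A|\}\le6\big(E_k^\varepsilon(\rho)+3\big)^2/\beta$. Take logarithms. ∎

Every relaxation of $U_k^\varepsilon(\rho)$ inherits (17). This includes the single-letter Rényi bound of [SHPW25, Corollary 1].

### 5.2 Consequences for many copies

Let $K^\leftrightarrow(\rho)$ be the two-way distillable key, that is, the supremum of rates achievable with vanishing error.

**Corollary 1.** *Let $\rho_{AB}$ be a state with $|A|\ge2$. If $1-\varepsilon_n=o(n^{-3})$, then*
$$
\liminf_{n\to\infty}\frac1n\inf_{k\ge2}U_k^{\varepsilon_n}(\rho^{\otimes n})\ge K^\leftrightarrow(\rho).\tag{20}
$$
*For fixed $\varepsilon\in[0,1)$, uniformly in $k\ge2$,*
$$
E_k^\varepsilon(\rho^{\otimes n})\ge\min\{K^{\varepsilon,\leftrightarrow}(\rho^{\otimes n}),\log k\}-O(\log n).\tag{21}
$$

**Proof.** Apply (17) to $\rho^{\otimes n}$ with $\varepsilon=1/2$. Then $L=O(n^3)$, so $\varepsilon_n\ge\varepsilon'$ for large $n$. Monotonicity of $U_k^\varepsilon$ in $\varepsilon$ gives (20).

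Comparison with the maximally mixed state gives $E_k^\varepsilon(\rho^{\otimes n})\le n\log(|A||B|)+\log\frac1{1-\varepsilon}$. Inserting this in the logarithmic term of (18) gives (21). ∎

By (20), the bounds (2) cannot establish an exponential strong converse at any rate below $K^\leftrightarrow(\rho)$, even if $k$ grows with $n$. By (21), at fixed error they can fall below the two-way key by more than $O(\log n)$ bits only when $E_k^\varepsilon$ is within $O(\log n)$ of $\log k$.

## 6 Limits on two-way key generation over channels

Consider one use of a channel $\mathcal N_{A\to B}$, with LOCC before and after it. The first stage prepares a state $\varrho_{A_0AB_0}$ that is separable across $A_0A:B_0$. We therefore define $K^{\varepsilon,\leftrightarrow}(\mathcal N)$ as the supremum of $K^{\varepsilon,\leftrightarrow}(\mathcal N(\varrho))$ over such states. Taking $\mathcal N^{\otimes n}$ covers parallel uses. It does not cover protocols that adapt between uses.

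Following [SHPW25], let
$$
E_k^\varepsilon(\mathcal N)=\inf_{\mathcal M}\sup_\varrho D_H^\varepsilon(\mathcal N(\varrho)\|\mathcal M(\varrho)).
$$
Here $\mathcal M$ ranges over channels with a $k$-extendible Choi state, and $\varrho$ ranges over all inputs with a reference system. This quantity can also be computed by a semidefinite program. Define $U_k^\varepsilon(\mathcal N)$ from it as in (2). It is the bound on the one-shot, forward-assisted private capacity in [SHPW25, Theorem 3].

**Theorem 4.** *Let $\mathcal N_{A\to B}$ have input dimension $|A|\ge2$. Let $\varepsilon\in[0,1)$ and $k\ge2$, and define $\varepsilon'$ by (16). Then (17) and (18) hold with $\rho$ replaced by $\mathcal N$.*

**Proof.** Fix a protocol with input $\varrho$, and define $T$ as in the proof of Theorem 3. The state $\varrho$ is a mixture of pure product states. By linearity, one of them, say $\varrho_*=\psi_{A_0A}\otimes\varphi_{B_0}$, satisfies $\operatorname{Tr}[T\mathcal N(\varrho_*)]\ge1-\varepsilon$.

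The marginal $\psi_{A_0}$ has rank at most $|A|$, so we may take $|A_0|\le|A|$. Thus (19) holds for $\mathcal N(\varrho_*)$. For every admissible $\mathcal M$, the state $\mathcal M(\psi)$ is $k$-extendible [SHPW25, proof of Lemma 1]. Hence so is $\mathcal M(\varrho_*)$ across $A_0:BB_0$, and Theorem 2 applies to it with $a=|A|$.

Use the input $\varrho_*$ in the definition of the channel divergence, with the tests $T/L$ and $T$. The estimates in the proof of Theorem 3 then hold for every $\mathcal M$. Taking the infimum over $\mathcal M$ proves both claims. ∎

## 7 Examples

### 7.1 The change of error parameter is necessary

Take the state $\sigma$ from the proof of Theorem 1 with $m=d=k$. It is $k$-extendible, it has $\log|A|=k\log k$, and one message from Bob turns it into $\Phi^k$. Hence $K^{0,\leftrightarrow}(\sigma)\ge\log k$.

Comparing $\sigma$ with itself gives $2^{-E_k^{\varepsilon'}(\sigma)}\ge1-\varepsilon'$. If $1-\varepsilon'\ge2/k$, it follows that $U_k^{\varepsilon'}(\sigma)\le\log(k-1)$. So (17) would be false with any $L\le k/2$. The factor $L$ must therefore grow at least as fast as a constant times $\log|A|/\log\log|A|$.

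### 7.2 Erasure channels

Let $\mathcal E$ be the qubit erasure channel with erasure probability $q\le1/2$. Its forward-assisted private capacity is $1-2q$ [BDS97, Dev05, Smi08]. With two-way communication, Alice can send halves of $n$ Bell pairs in parallel, and Bob can announce which ones arrived. This achieves the rate $1-q$. Theorem 4 and the proof of Corollary 1 give
$$
\liminf_{n\to\infty}\frac1n\inf_{k\ge2}U_k^{\varepsilon_n}(\mathcal E^{\otimes n})\ge1-q\qquad\text{whenever }1-\varepsilon_n=o(n^{-3}).
$$
An exponential strong converse for private communication over degradable channels was recently proved in [Wil26]. For erasure channels, the bounds $U_k^\varepsilon$ cannot yield such a converse at any rate strictly between $1-2q$ and $1-q$.

## 8 Conclusion

### 8.1 Summary

We studied how likely a $k$-extendible state is to pass a privacy test after two-way communication. For limited feedback we found the exact maximum. For unlimited feedback and $|A|\ge d$ we found it up to a factor $O(\log^3d)$. We also found its limit as $d\to\infty$ when $k$ is fixed and Alice holds a fixed number of qudits. The one-way bounds of [SHPW25] consequently apply to two-way protocols after a polylogarithmic change of the fidelity parameter, and some such change is unavoidable.

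### 8.2 Future directions

We do not know whether the factor $\kappa$ can be removed. A natural target is
$$
\sqrt{P(d,k,a)}\le\frac1{\sqrt d}+O\Big(\sqrt{\frac{\ln a}k}\Big),
$$
which would improve both (1) and (13).

At fixed $\varepsilon<1/2$, inequality (20) fails for two-extendible states with positive two-way key, because $U_2^\varepsilon(\rho^{\otimes n})\le\log\frac1{1-2\varepsilon}$ for them. We leave open whether these are the only exceptions.

## Appendix A. Proof of Lemma 3

**Proof of (10).** Let $S=R+uQ$ and $M=\mathcal T_S(uQ)$. Then $I-M=\mathcal T_S(R)$, so $0\le M\le I$. By self-adjointness of $\mathcal T_S$,
$$
\operatorname{Tr}[Q(I-M)]=\operatorname{Tr}[R\,\mathcal T_S(Q)]=\frac{\operatorname{Tr}[RM]}u\le\frac1u .
$$
The triangle and Hölder inequalities give
$$
\sqrt f\le\|\sqrt CM\sqrt Q\|_1+\|\sqrt C(I-M)\sqrt Q\|_1\le\sqrt{\operatorname{Tr}[CM]}+\frac1{\sqrt u}.
$$
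Since $\operatorname{Tr}[CM]=uJ(u)$, this proves (10).

**Proof of (9).** Now let $S=(R+uQ)/(1+u)$, so that $\operatorname{Tr}S=1$. Put $J_0=\operatorname{Tr}[C\,\mathcal T_S(Q)]=(1+u)J(u)$. We must show that $f\le\kappa(f)J_0$.

Fix $\theta\ge1$. On the strip $-\frac12\le\operatorname{Re}z\le\theta$, consider the bounded analytic function
$$
G(z)=\Gamma(1+z)^2\,C^{1/2}S^zQ^{1/2}.
$$
It satisfies $\|G(0)\|_1=\sqrt f$. The Gamma factor reproduces the weight in (5). Indeed, $|\Gamma(\frac12+it)|^2=\pi/\cosh(\pi t)$, so on the left boundary
$$
\int_{\mathbb R}\|G(-\tfrac12+it)\|_2^2\,dt=2\pi J_0.\tag{22}
$$
On the right boundary, Hölder's inequality for Schatten quasi-norms gives
$$
\|G(\theta+it)\|_{1/(1+\theta)}\le\Gamma(1+\theta)^2\,\|C^{1/2}\|_2\,\|S^\theta\|_{1/\theta}\,\|Q^{1/2}\|_2\le\Gamma(1+\theta)^2.\tag{23}
$$

Let $\mu$ be the harmonic measure of the strip at $z=0$. Since $\operatorname{Re}z$ is harmonic, the right boundary has mass $\alpha=1/(2\theta+1)$. On the left boundary, the density of $\mu$ is at most $2/\pi$, by comparison with the Poisson kernel of the half-plane $\operatorname{Re}z>-\frac12$. Let $r(z)=2$ on the left boundary and $r(z)=1/(1+\theta)$ on the right. Then
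$$
\int\frac{d\mu}r=\frac{1-\alpha}2+\alpha(1+\theta)=1 .
$$

We need the interpolation inequality
$$
\ln\|G(0)\|_1\le c:=\int\ln\|G(z)\|_{r(z)}\,d\mu(z).\tag{24}
$$
Because one exponent is below one, we prove it, using antisymmetric tensor powers as in [HKT17].

Let $s_1\ge s_2\ge\cdots$ denote singular values, and put $b_i=\int\ln s_i(G)\,d\mu$. These integrals are finite, since $|\ln s_i(G(z))|=O(1+|\operatorname{Im}z|)$ and $\mu$ has exponential tails. For each $j$, the function
$$
\sum_{i\le j}\ln s_i(G(z))=\ln\|\wedge^jG(z)\|_\infty
$$
is subharmonic, bounded above, and continuous on the closed strip. Hence $\sum_{i\le j}\ln s_i(G(0))\le\sum_{i\le j}b_i$. The exponential is increasing and convex, so this weak majorization implies $\|G(0)\|_1\le\sum_ie^{b_i}$. Jensen's inequality for the probability measure $d\mu/r$ gives
$$
e^{b_i-c}=\exp\int\ln\frac{s_i(G)^r}{\|G\|_r^r}\,\frac{d\mu}r\le\int\frac{s_i(G)^r}{\|G\|_r^r}\,\frac{d\mu}r .
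$$
The right sides sum to one, which proves (24).

Apply Jensen's inequality to the left-boundary part of (24), and use (22), (23), and the bound on the density of $\mu$. This gives
$$
\sqrt f\le\Big(\frac{4J_0}{1-\alpha}\Big)^{(1-\alpha)/2}\Gamma(1+\theta)^{2\alpha}.
$$
For $\theta\ge1$ we have $\Gamma(1+\theta)\le\theta^\theta$, by the functional equation and the fact that $\Gamma\le1$ on $[1,2]$. Raising both sides of the last display to the power $2/(1-\alpha)$ yields
$$
f^{1+1/(2\theta)}\le\Big(4+\frac2\theta\Big)\Gamma(1+\theta)^{2/\theta}J_0\le6\theta^2J_0 .
$$
Choose $\theta=1+\frac12\ln\frac1f$, so that $f^{1/(2\theta)}\ge1/e$. Then
$$
f\le6e\,\theta^2J_0=\frac{3e(\ln2)^2}{2}\Big(\frac2{\ln2}+\log\frac1f\Big)^2J_0\le\kappa(f)J_0,
$$
since $\frac32e(\ln2)^2<2$ and $2/\ln2<3$. ∎
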